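\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}
\title{Exact Conditions for Identifying Joint Mediation Effects under Unmeasured Mediator-Outcome Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The joint mediation effects of several mediators can be identified despite unmeasured mediator-outcome confounding if the exposure changes the covariance of the mediators in every direction. This rank condition becomes harder to meet as mediators are added. In this paper we remove it, and also allow interactions and nonlinear terms in the outcome regression. We characterize the sharp identified set for every observed law with finite second moments. Under overlap and tail conditions, we show that point identification has exactly two sources, an effect of the exposure on the covariance of the mediators and an effect on their tails, and that only the first permits root-$n$ inference. In the linear model the mediation effects are bounded whenever no combination of the mediators is merely shifted by the exposure. For a binary exposure we give a two-step confidence set which is valid whatever the rank, and which asymptotically excludes all values outside the sharp set. The results are illustrated by examples, including closed-form bounds under exposure-mediator interaction.
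\end{abstract}

\section{Introduction}

Natural direct and indirect effects describe how much of the effect of an exposure is transmitted through intermediate variables \citep{robins1992,pearl2001}. With several mediators they can be estimated by regression, provided that none of the mediators shares an unmeasured cause with the outcome \citep{vv2014}. Randomizing the exposure does not secure this condition.

One response is to exploit heteroscedasticity, following \citet{rigobon2003}, \citet{lewbel2012} and \citet{genius2021}. \citet{fulcher2019} identified the indirect effect of a single mediator whose variance depends on the exposure. \citet{sunye2023} identified both effects, gave multiply robust estimators, and treated exposure-mediator interaction under a further rank condition. \citet{wls2022} extended the approach to multiple mediators. Their Lemmas 1 and 2 establish identification and root-$n$ estimation when a matrix measuring the effect of the exposure on the mediator covariance is nonsingular. A full rank condition also underlies the recent extension to causal graphs by \citet{zou2026}.

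These results use a few moment equations implied by the causal model, and leave open what the model itself identifies when the equations have many solutions. Necessary conditions are available for simultaneous equations when only second moments are used \citep{milunovich2026}. Other features of the distribution have been used in different models, such as higher moments with independent errors \citep{kivva2025} and extreme quantiles with a light-tailed error \citep{wang2024}. The mediation model assumes only conditional mean restrictions and a confounder of unrestricted form, so a converse requires one to construct a different confounder that reproduces the entire observed law.

In this paper we replace the rank condition of \citet{wls2022} by necessary and sufficient conditions. Let $\cN$ be the space of parameter directions left undetermined by the moment equations, and let $\cT$ be the space of directions along which the regressors are light-tailed at every exposure level. Our main result, Theorem~\ref{thm:point}, is that under overlap and tail conditions the unidentified directions span exactly $\cN\cap\cT$. Theorems~\ref{thm:cs} and~\ref{thm:lower} show that root-$n$ inference on an effect is possible exactly when the effect is constant along $\cN$. With no overlap or tail conditions, Theorem~\ref{thm:set} describes the sharp identified set and Theorem~\ref{thm:bounded} determines which mediator distributions guarantee that it is bounded. Theorem~\ref{thm:set} uses a separation argument of a kind familiar in latent variable models \citep{schennach2014,li2026,botosaru2026}. Convex order and tail comparisons were used for identification by \citet{dgm2022} in a data combination problem. Section~\ref{sec:notation} sets out the model, Section~\ref{sec:id} treats identification and Section~\ref{sec:inf} treats inference. Examples are in Section~\ref{sec:ex} and limitations are discussed in Section~\ref{sec:disc}.

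\section{Notation and assumptions}\label{sec:notation}

We observe $n$ independent copies of $O=(Y,A,M,X)\sim P$, consisting of an outcome $Y$, an exposure $A$, mediators $M\in\mathbb R^K$ and baseline covariates $X$. In terms of the potential outcomes $Y(a,m)$ and $M(a)$, the natural effects are
\[
NDE(a,a')=E\{Y(a,M(a'))-Y(a',M(a'))\},\quad NIE(a,a')=E\{Y(a,M(a))-Y(a,M(a'))\}.
\]
Let $D=D(A,M,X)\in\mathbb R^p$ be a known vector of regressors. Throughout, $Y$, $A$, $M$ and $D$ have finite second moments and $E\{\Var(A|X)\}>0$. We assume that there is an unmeasured baseline variable $U$ such that, for all $a$, $a'$ and $m$,
\begin{itemize}
\item[A1.] $M(a)\perp A\mid X,U$;
\item[A2.] $Y(a,m)\perp A\mid X,U$;
\item[A3.] $Y(a,m)\perp M\mid A,X,U$;
\item[A4.] $Y(a,m)\perp M(a')\mid X,U$;
\item[A5.] $M=M(A)$ and $Y=Y(A,M)$;
\item[A6.] $E(Y|A,M,X,U)=\bar\theta^\T D+H(X,U)$ and $E(M|A,X,U)=\bar\beta A+G(X,U)$;
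\item[A7.] $U\perp A\mid X$.
\end{itemize}
The functions $H$ and $G$ are unrestricted, and the regressions are understood to hold at all exposure and mediator values.

We refer to $D=(A,M^\T)^\T$, $\theta=(\theta_1,\theta_2^\T)^\T$ as the \emph{linear case}. This is the model of \citet{wls2022}, in which the natural effects per unit of exposure are $\bar\theta_1$ and $\bar\beta^\T\bar\theta_2$. With $\bar\pi(X)=E(A|X)$, their additional rank condition, which we do not impose, is
\begin{equation}\label{eq:rank}
\det E[\{A-\bar\pi(X)\}\Var(M|A,X)]\neq0 .
\end{equation}
For general $D$ and $\Pr(A=a'|X)>0$, the mediation formula given $(X,U)$ and Assumption (A7) yield
\[
E\{Y(a,M(a'))\}=\bar\theta^\T E[E\{D(a,M,X)|A=a',X\}]+E(H).
\]
In either case a natural effect has the form $\ell^\T\bar\theta$, where $\ell$, like $\bar\beta$, is determined by the law of $(A,M,X)$.

The sharp identified set $\Theta=\Theta(P)$ consists of all $\theta$ for which some joint law of $(O,U)$ with margin $P$ satisfies (A6) and (A7) with $\theta$ in place of $\bar\theta$. Any such law can be generated by structural equations with independent errors, under which (A1)--(A5) hold. The sharp identified set of a natural effect is therefore $\{\ell^\T\theta:\theta\in\Theta\}$. Below, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_2$ is the $L^2$ norm, $\delta_h$ is the point mass at $h$, and $C$ is a finite constant that may change between occurrences.

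\section{Identification}\label{sec:id}

\subsection{The sharp identified set}

Let
\[
R=M-E(M|A,X),\qquad \rho=(1,R^\T)^\T,\qquad W_\theta=Y-\theta^\T D .
\]
Call a real random variable $Z$, defined jointly with $O$, \emph{balanced} if $E\{\rho k(Z)|A,X\}$ is a function of $X$ alone for every bounded measurable $k$. The first coordinate of this condition says that $Z\perp A\mid X$. Given this, the other coordinates say that $E(R|A,X,Z)=E(R|X,Z)$. Balance is thus preserved by rescaling $Z$ or adding a function of $X$. Let $\cW$ be the space of variables $w=\phi(A,X)^\T\rho$ with $\phi$ bounded and $E(\phi|X)=0$, and let $C_c$ be the continuous functions on $\mathbb R$ with compact support. By a monotone class argument, $Z$ is balanced if and only if $E\{wk(Z)\}=0$ for all $w\in\cW$ and $k\in C_c$.

A scalar confounder always suffices, in the sense that
\begin{equation}\label{eq:scalar}
\theta\in\Theta\quad\Longleftrightarrow\quad E(W_\theta|A,M,X,Z)=Z\ \text{ for some balanced }Z .
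\end{equation}
For the forward implication take $Z=H(X,U)$ in a law compatible with $\theta$. It is balanced by (A7), because $E(R|A,X,U)=G-E(G|X)$. For the reverse implication take $U=H=Z$ and $G=E(M-\bar\beta A|X)+E(R|X,Z)$.

We now eliminate $Z$. Let $\mathcal F$ be the class of measurable functions $F(A,M,X,y)$ which are convex in $y$, are bounded in absolute value by a multiple of $1+|R|+y^2$, and satisfy
\begin{equation}\label{eq:major}
F(A,M,X,y)\ge\textstyle\sum_j w_jk_j(y)\quad\text{for all }y
\end{equation}
for some finite collection of $w_j\in\cW$ and $k_j\in C_c$. This class depends only on the law of $(A,M,X)$. If $\theta\in\Theta$, then \eqref{eq:scalar} and Jensen's inequality give $EF(A,M,X,W_\theta)\ge EF(A,M,X,Z)\ge\sum_jE\{w_jk_j(Z)\}=0$.

Conversely, suppose that $\theta\notin\Theta$ and write $W=W_\theta$. Let $\mathcal Q$ be the set of laws of $(O,Z)$ with margin $P$ and $EZ^2<\infty$. Its subset $\mathcal Q_0$ defined by $EZ^2\le EW^2+1$ is convex and weakly compact. Consider the linear space of finite sums
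\[
f(y,z)=\textstyle\sum_jw_jk_j(z)+\sum_lg_l(A,M,X)\tilde k_l(z)(y-z),
\]
with $w_j\in\cW$, bounded $g_l$, and $k_j,\tilde k_l\in C_c$. Each $f(W,Z)$ is a finite sum of products of an integrable function of $O$ and a $C_c$ function of $Z$. Approximating the first factor in $L^1(P)$ by bounded continuous functions shows that $Q\mapsto E_Qf(W,Z)$ is weakly continuous on $\mathcal Q$.

By \eqref{eq:scalar} these maps have no common zero in $\mathcal Q_0$. By compactness, finitely many of them have no common zero. Their joint image is a compact convex set that excludes the origin, so separation gives one $f$ with $\sup_{\mathcal Q_0}E_Qf(W,Z)<0$. The constraint defining $\mathcal Q_0$ is linear in $Q$ and is strict at $Z=0$. Hence there is a Lagrange multiplier $\lambda\ge0$ with
\begin{equation}\label{eq:lagrange}
\sup_{Q\in\mathcal Q}E_Q\{f(W,Z)+\lambda(W^2+1-Z^2)\}<0 .
\end{equation}
Put $F(A,M,X,y)=\sup_z\{f(y,z)+\lambda(y^2-z^2)\}$. This function is convex in $y$, satisfies \eqref{eq:major} as is seen by taking $z=y$, and has the required growth. The supremum may be taken over rational $z$, so $F$ is measurable and belongs to $\mathcal F$. Let $Z$ maximize the expression at $y=W$ among the first $j$ rationals. Letting $j\to\infty$ and using monotone convergence and \eqref{eq:lagrange}, we obtain $EF(A,M,X,W)<0$. Finally, each $EF(A,M,X,W_\theta)$ is continuous in $\theta$ by dominated convergence. We have proved the following.

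\begin{theorem}\label{thm:set}
Under Assumptions (A6) and (A7), the sharp identified set is the closed set
\[
\Theta=\{\theta:\ EF(A,M,X,Y-\theta^\T D)\ge0\ \text{ for all }F\in\mathcal F\}.
\]
\end{theorem}

\subsection{Point identification}\label{sec:point}

Define the linear space
\[
\cN=\{d\in\mathbb R^p:\ E(\rho\, d^\T D|A,X)\text{ is a function of }X\text{ alone}\}.
\]
For $\theta\in\Theta$, \eqref{eq:scalar} shows that $E(\rho W_\theta|A,X)=E(\rho Z|A,X)$ is a function of $X$. Therefore
\begin{equation}\label{eq:moment}
\Theta\subseteq\bar\theta+\cN .
\end{equation}
This is the moment argument of \citet{sunye2023} and \citet{wls2022}. In the linear case,
\begin{equation}\label{eq:Nlinear}
\cN=\{(d_1,d_2):\ d_1=-\bar\beta^\T d_2,\ \ \Var(M|A,X)d_2\text{ is a function of }X\text{ alone}\},
\end{equation}
so \eqref{eq:rank} implies $\cN=\{0\}$. Our task is to decide which directions in $\cN$ are in fact unidentified.

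Fix $\gamma\in[1,\infty]$. Call a variable $V$ \emph{light} if $E\{\exp(|V/C|^\gamma)|A,X\}\le2$ almost surely for some constant $C$. Thus $\gamma=2$ corresponds to sub-Gaussian tails. For $\gamma=\infty$, light means bounded, and $\exp(-x^\gamma)$ means $1(x<1)$. Light variables form a linear space. Put
\[
S_d=d^\T\{D-E(D|A,X)\},\qquad \cT=\{d:\ S_d\text{ is light}\},\qquad \bar W=W_{\bar\theta}.
\]
We use the following conditions, for constants $c_0>0$, $C<\infty$ and $q\ge6$.
\begin{itemize}
\item[B1.] $A$ takes finitely many values, the eigenvalues of $\Var(M|A,X)$ are at least $c_0$, and $E\{|R|^q+|D-E(D|A,X)|^q\mid A,X\}\le C$.
\item[B2.] There are functions $m(X)$ and $B(X)$ with $|H-m(X)|\le B(X)\le C$ such that, for both signs and all $y\ge0$,
\[
\Pr[\pm\{\bar W-m(X)\}>B(X)+y\mid A,M,X,U]\ge c_0\exp\{-(y/c_0)^\gamma\}.
\]
\item[B3.] $\Pr(A=0|X)>0$, the variable $\bar W-E(\bar W|X)$ is light, and $1(A=0)S_d$ is light for every $d$.
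\end{itemize}
Assumption (B2) is an overlap condition: the confounding effect on the outcome has bounded range, and the outcome noise can reach beyond that range. It holds with $\gamma=2$ for bounded $H$ of any size and independent normal noise. It holds with $\gamma=\infty$ for a binary outcome whose regression in (A6) is bounded away from zero and one. Assumption (B3) bounds the tails of the outcome residual, and those of the regressors at one reference exposure level.

\paragraph{Directions outside $\cT$ are excluded.} Assume (B3), let $\theta=\bar\theta+d\in\Theta$, and take $Z$ as in \eqref{eq:scalar}. Let a circle denote centring given $X$. Since $d\in\cN$, we have $W_\theta^\circ=\bar W^\circ-S_d$. Hence $1(A=0)W^\circ_\theta$ is light, and so is $1(A=0)Z^\circ$ by Jensen's inequality. Because $Z^\circ\perp A\mid X$ and $\Pr(A=0|X)>0$, the variable $Z^\circ$ is light. A second use of Jensen's inequality shows that $S_d=E(\bar W^\circ-Z^\circ|A,M,X)$ is light. Thus
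\begin{equation}\label{eq:upper}
\Theta\subseteq\bar\theta+(\cN\cap\cT).
\end{equation}

\paragraph{Construction of a competing confounder.} Assume now only (B1) and (B2). Fix $d\in\cN$, and write $S=S_d$ and $\theta=\bar\theta+\varepsilon d$ with $|\varepsilon|\le1$. We work within a stratum of $X$ and write $E_a$ for expectation given $A=a$. Sums over $a$ run over the levels present in the stratum. All objects below are given by explicit formulas and are measurable in $X$. Constants do not depend on the stratum, on $\varepsilon$, or on the tuning parameters $t\in(0,1)$ and $L\ge1$.

Functions of $X$ can be absorbed into $Z$, so we may take $m(X)=0$ and $W_\theta=\bar W-\varepsilon S$. Given $\cG=(A,M,X,U)$, the variable $W_\theta$ then has mean $\mu=H-\varepsilon S$. We construct a probability measure $\kappa$, depending on $\cG$, which has mean $\mu$ and for which the vector measure $E_a(\rho\kappa)$ is free of $a$. Any $Z$ with conditional law $\kappa$ is then balanced. The idea is to leave the confounder at $\mu$ for extreme subjects, and to let the other subjects compensate for the imbalance this creates.

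Let $\xi=1+|R|+|S|$ and $T=1(\xi>L)$. By (B1), $E_a(T\xi)\le CL^{-2}$ and $E_a(T\xi^2)\le CL^{-1}$. Hence $J_a=E_a\{(1-T)\rho\rho^\T\}$ has a uniformly bounded inverse for large $L$. With $e_1$ the first unit vector, $J_ae_1=e_1-E_a(T\rho)$, so $J_a^{-1}e_1=e_1+O(L^{-2})$. For large $L$, the vector $b=(1-T)J_A^{-1}\rho$ and its first coordinate $b_1$ therefore satisfy
\[
E_a(\rho b^\T)=I,\qquad |b|\le C_1L,\qquad 1/2\le b_1\le2\ \text{ on }\{T=0\},
\]
for a constant $C_1$. Define the measures
\[
\tau_a=E_a[T\rho\{\delta_\mu-(1-t)\delta_H\}],\qquad
\Lambda=\sum_aE_a\{T\xi(\delta_\mu+\delta_H)\},\qquad
\nu=2C_1Lb_1\Lambda-b^\T\tau_A .
\]
Since $|\tau_a(\cdot)|\le\Lambda(\cdot)$,
\begin{equation}\label{eq:nu}
0\le\nu\le5C_1L(1-T)\Lambda,\qquad E_a(\rho\nu)=2C_1Le_1\Lambda-\tau_a .
\end{equation}
Put $\eta=c_0/4$. By \eqref{eq:nu},
\[
\int(B+\eta+|h|)\,d\nu(h)\le CL\sum_aE_a\{T\xi(1+|\varepsilon|\xi)\}\le C(L^{-1}+|\varepsilon|).
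\]
Given $t$, we can therefore fix $L$ so large that, for all sufficiently small $|\varepsilon|$,
\begin{equation}\label{eq:small}
|\varepsilon|L+\int(B+\eta+|h|)\,d\nu\le t\eta/2 .
\end{equation}
Now set
\begin{gather}
\kappa=T\delta_\mu+(1-T)(1-t)\delta_H+\nu+u_+\delta_{B+\eta}+u_-\delta_{-B-\eta},\label{eq:kappa}\\
u_\pm=\frac{1-T}{2}\left\{t-\nu(\mathbb R)\pm\frac{tH-\varepsilon S-\int h\,d\nu}{B+\eta}\right\}.\nonumber
\end{gather}
On $\{T=1\}$ we have $\kappa=\delta_\mu$. On $\{T=0\}$, \eqref{eq:small} gives
\begin{equation}\label{eq:atoms}
u_\pm\ge\frac{t\eta}{4(B+\eta)},\qquad|\mu|\le B+\eta/2 .
\end{equation}
Thus $\kappa$ is nonnegative, and the choice of $u_\pm$ gives it mass one and mean $\mu$.

By \eqref{eq:nu}, the first three terms of \eqref{eq:kappa} contribute $(1-t)E_a(\rho\delta_H)+2C_1Le_1\Lambda$ to $E_a(\rho\kappa)$. This is free of $a$ because $H$ is balanced. The total mass of $E_a(\rho\kappa)$ is $e_1$. Its first moment is $E_a(\rho H)-\varepsilon E_a(\rho S)$, which is free of $a$ because $d\in\cN$. By subtraction, $E_a\{\rho(u_++u_-)\}$ and $E_a\{\rho(u_+-u_-)\}$ are free of $a$, and hence so is $E_a(\rho\kappa)$.

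\paragraph{Compatibility with the observed outcome.} We use the theorem of \citet{strassen1965} in the form given by \citet[Theorem 1.3]{leskela2017}: two probability kernels with finite first moments are pointwise in convex order if and only if there is a kernel giving a martingale coupling of them at every point. Consequently, if $\kappa$ is below the law of $W_\theta$ given $\cG$ in convex order, there is a $Z$ with conditional law $\kappa$ and $E(W_\theta|\cG,Z)=Z$. Then $\theta\in\Theta$ by \eqref{eq:scalar}.

The ordering is trivial on $\{T=1\}$, so let $T=0$. The two means agree, so the ordering is equivalent to
\begin{equation}\label{eq:call}
\int(h-x)_+\,d\kappa(h)\le E\{(W_\theta-x)_+|\cG\}\qquad(x\ge\mu)
\end{equation}
together with the reflected inequality for $x\le\mu$. The two are verified in the same way, and we treat \eqref{eq:call}. Since $|\varepsilon S|\le\eta$, (B2) gives, for $y\ge\eta$,
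\begin{equation}\label{eq:noise}
E\{(W_\theta-B-y)_+|\cG\}\ge y\Pr(\bar W>B+3y|\cG)\ge c_0\eta\exp\{-(3y/c_0)^\gamma\}.
\end{equation}
In particular, the right side of \eqref{eq:call} is at least $c_0\eta/3$ for $x\le B+\eta$. The last three terms of \eqref{eq:kappa} have total mass $t$, so \eqref{eq:small} implies $\int|h-\mu|\,d\kappa\le Ct$. We fix $t$, before choosing $L$, so small that
\begin{equation}\label{eq:near}
\int|h-\mu|\,d\kappa\le c_0\eta/6 .
\end{equation}
Then \eqref{eq:call} holds for $\mu\le x\le B+\eta$.

Only $\nu$ has mass outside $[-B-\eta,B+\eta]$. For $y\ge\eta$, \eqref{eq:nu} gives
\begin{equation}\label{eq:far}
\int_{|h|>B+y}(1+|h|)\,d\nu\le CL|\varepsilon|\sum_aE_a\{\xi^21(|\varepsilon S|>y)\},
\end{equation}
because $|\mu|>B+y$ implies both $|\varepsilon S|>y$ and $1+|\mu|\le C|\varepsilon|\xi$. Suppose now that $d\in\cT$ as well. If $\gamma=\infty$, the right side of \eqref{eq:far} vanishes for small $|\varepsilon|$. If $\gamma<\infty$, the Cauchy--Schwarz and Markov inequalities bound it by
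\[
CL|\varepsilon|\exp\left\{-\tfrac12\left(\frac{y}{C|\varepsilon|}\right)^\gamma\right\}.
\]
For small $|\varepsilon|$ this is below the last expression in \eqref{eq:noise} simultaneously for all $y\ge\eta$. So \eqref{eq:call} also holds at $x=B+y$ for all $y\ge\eta$. We conclude that $\bar\theta+\varepsilon d\in\Theta$ for every $d\in\cN\cap\cT$ and all sufficiently small $|\varepsilon|$.

If $S$ is bounded, the same argument applies with $T=0$, $\nu=0$ and $L$ a bound on $|S|$. Assumption (B1) is then not used. Together with \eqref{eq:moment} and \eqref{eq:upper}, this proves our main result.

\begin{theorem}\label{thm:point}
Suppose that Assumptions (A6) and (A7) hold.
\begin{itemize}
\item[(a)] Under (B1)--(B3), $\operatorname{span}(\Theta-\bar\theta)=\cN\cap\cT$. Hence $\ell^\T\bar\theta$ is identified if and only if $\ell\perp\cN\cap\cT$.
\item[(b)] If (B2) holds and $D-E(D|A,X)$ is bounded, then for an exposure of any type $\operatorname{span}(\Theta-\bar\theta)=\cN$. Hence $\ell^\T\bar\theta$ is identified if and only if $\ell\perp\cN$.
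\end{itemize}
In the linear case, each natural effect is identified if and only if $\bar\beta^\T d_2=0$ for all $d$ in the stated space.
\end{theorem}

\subsection{Bounds in the absence of point identification}

Let $\cD=\{d:\ d^\T D\text{ is balanced}\}$, a subset of $\cN$. In the linear case a nonzero $d\in\cD$ has $d_2\neq0$ and $d_2^\T M+d_1A\perp A\mid X$, so that the exposure acts on $d_2^\T M$ as a pure location shift. Any change in the shape of its distribution rules this out.

Define $\Delta(d)=\inf\{\|d^\T D-Z\|_2:\ Z\text{ balanced}\}$. This function is Lipschitz, satisfies $\Delta(cd)=|c|\Delta(d)$, and vanishes on $\cD$. For balanced $Z$, $w\in\cW$ and $k\in C_c$ we have $|E\{wk(d^\T D)\}|\le\|w\|_2\|k(d^\T D)-k(Z)\|_2$. Since $k$ is bounded and uniformly continuous, $\Delta(d)=0$ implies $d\in\cD$. So $\Delta_0=\min_{|d|=1}\Delta(d)$ is positive when $\cD=\{0\}$.

Let $\theta_{reg}$ and $h(X)$ minimize $\|Y-\theta^\T D-h(X)\|_2$, and let $\sigma$ be the minimum. This is the regression which ignores $U$. For $\theta\in\Theta$ and $Z$ as in \eqref{eq:scalar},
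\[
(\theta-\theta_{reg})^\T D-\{h(X)-Z\}=E\{Y-\theta_{reg}^\T D-h(X)\mid A,M,X,Z\}.
\]
As $h(X)-Z$ is balanced, it follows that $\Delta(\theta-\theta_{reg})\le\sigma$. In the other direction, suppose that $0\neq d\in\cD$ and that the outcome satisfies $E(Y|A,M,X)=\bar\theta^\T D+h(X)$. Taking $Z=h(X)-\varepsilon d^\T D$ in \eqref{eq:scalar} shows that $\Theta$ contains the whole line $\bar\theta+\mathbb Rd$. This establishes the following.

\begin{theorem}\label{thm:bounded}
Under Assumptions (A6) and (A7), if $\cD=\{0\}$ then $\Theta$ is compact and $|\theta-\theta_{reg}|\le\sigma/\Delta_0$ for all $\theta\in\Theta$. For a given law of $(A,M,X)$, the set $\Theta$ is bounded for every outcome law in the model if and only if $\cD=\{0\}$.
\end{theorem}

\section{A two-step approach to inference}\label{sec:inf}

We now take $A$ to be binary. Let $\mathcal P(C)$ be the set of observed laws satisfying (A6) and (A7) with $E(|Y|+|M|+|D|+|X|)^5\le C$ and $E\{\Var(A|X)\}\ge1/C$. Assume that $P\in\mathcal P(C)$ for some $C$. We test \eqref{eq:scalar} directly, by asking whether outcome errors can be imputed so that it holds up to sampling variation. Conditional moments are tested with exponential weights \citep{bierens1982}, and nuisance parameters are handled by a preliminary confidence set \citep{berger1994}. Statements about suprema are in outer probability.

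\subsection{First step}

From the data on $(A,M,X)$ we form a set $\widehat{\mathcal E}$ of pairs $(\pi,\beta)$, where $\pi$ is a function of $X$ with values in $[0,1]$. Writing $\widehat E_n$ for the sample mean, we require the following.
\begin{itemize}
\item[B4.] $\liminf_n\Pr\{(\bar\pi,\bar\beta)\in\widehat{\mathcal E}\}\ge1-\alpha_1$, and $r_n=\sup_{\widehat{\mathcal E}}[\{\widehat E_n(\pi-\bar\pi)^2\}^{1/2}+|\beta-\bar\beta|]$ is $o_p(1)$.
\end{itemize}
When $\bar\pi$ is known or follows a regular parametric model, one may use the Wald ellipsoid based on the score of that model and the estimating function $\{A-\pi(X)\}(M-\beta A)$. Then $r_n=O_p(n^{-1/2})$. No model for the effect of $X$ on the mediators or the outcome is needed.

\subsection{Second step}

For an imputed error $e$, let $s=1+|\theta|$, $z=(W_\theta-e)/s$ and $\rho_\beta=\{1,(M-\beta A)^\T\}^\T$. Define the function of $\omega=(\omega_1,\ldots,\omega_4)$
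\[
\Psi(O,e;\pi,\beta,\theta)(\omega)=\begin{pmatrix}
\{A-\pi(X)\}\rho_\beta\exp\{\mathrm i(\omega_1^\T X+\omega_2z)\}\\
\{A-\pi(X)\}\rho_\beta(W_\theta/s)\exp(\mathrm i\omega_1^\T X)\\
e\exp\{\mathrm i(\omega_1^\T X+\omega_2z+\omega_3A+\omega_4^\T M)\}
\end{pmatrix}.
\]
We regard $\Psi$ as an element of the $L^2$ space of the standard normal law of $\omega$, with norm $\|\cdot\|$. For distributions $Q_1,\ldots,Q_n$ on $\mathbb R$, write $\widetilde E_nf=n^{-1}\sum_i\int f(O_i,e)\,dQ_i(e)$. Fix $0<\alpha_2\le0.215$. The confidence set $\widehat{\mathcal C}$ consists of the pairs $(\beta,\theta)$ for which there exist $\pi$ with $(\pi,\beta)\in\widehat{\mathcal E}$ and $Q_1,\ldots,Q_n$ such that
\begin{equation}\label{eq:accept}
\widetilde E_ne^2\le1+\widehat E_nY^2,\qquad n\|\widetilde E_n\Psi\|^2\le\chi^2_{1,1-\alpha_2}\,\widetilde E_n\|\Psi\|^2 .
\end{equation}
For fixed $(\pi,\beta,\theta)$ this is a convex feasibility problem in the $Q_i$. Let $\widehat\Theta$ be the projection of $\widehat{\mathcal C}$ on $\theta$. In the linear case, intervals for the natural effects are obtained from the extremes of $\theta_1$ and $\beta^\T\theta_2$ over $\widehat{\mathcal C}$.

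\subsection{Inference}

\paragraph{Coverage.} Let $P_n\in\mathcal P(C)$ and $\theta_n\in\Theta(P_n)$. Attach to each observation, independently, a variable $Z_i$ as in \eqref{eq:scalar}. Take the true $(\pi,\beta)$ and $Q_i=\delta_{e_i}$, where $e=W_{\theta_n}-Z=Y-E(Y|A,M,X,Z)$. Then $Ee^2\le EY^2$ and $E|e|^5$ is bounded, so the first inequality in \eqref{eq:accept} holds with probability tending to one. Moreover $E\Psi=0$, $E\|\Psi\|^2\ge1/C$, and $E\|\Psi\|^{5/2}$ is bounded.

The element $\Psi$ is a fixed continuous function of the tight vector $(A,M,X,\bar\pi(X),\bar\beta,W_{\theta_n}/s,z,e)$. Every subsequence thus has a further subsequence along which $\Psi$ converges in law to some $\Psi_\infty$. By Skorokhod's representation and uniform integrability, the two can be coupled so that $E\|\Psi-\Psi_\infty\|^2\to0$. Both have mean zero, so their normalized sums differ by $o_p(1)$. The central limit theorem in Hilbert space and the law of large numbers now show that $n\|\widetilde E_n\Psi\|^2/\widetilde E_n\|\Psi\|^2$ converges in law to a nonnegative quadratic form in centred normal variables, with mean one. \citet{szekely2003} proved that any such form exceeds $\chi^2_{1,1-\alpha}$ with probability at most $\alpha$ when $\alpha\le0.215$; see \citet{szekely2007} for the same calibration of distance covariance. Hence \eqref{eq:accept} holds with asymptotic probability at least $1-\alpha_2$.

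\paragraph{Rate.} Now fix $P$, and let $\bar\Psi$ denote $\Psi$ evaluated at $(\bar\pi,\bar\beta)$. Since $|W_\theta|/s\le|Y|+|D|$, we have $\widetilde E_n\|\Psi\|^2=O_p(1)$ uniformly over all accepted values and imputations. Replacing $(\pi,\beta)$ by $(\bar\pi,\bar\beta)$ changes $\widetilde E_n\Psi$ by $O_p(r_n)$, by the Cauchy--Schwarz inequality. With the same uniformity, therefore,
\begin{equation}\label{eq:unif}
\|\widetilde E_n\bar\Psi\|=O_p(n^{-1/2}+r_n).
\end{equation}
Uniformly in $\theta$, the second block of $\widetilde E_n\bar\Psi$ equals $\Gamma(\bar\theta-\theta)/s+O_p(n^{-1/2})$, where
\[
\Gamma d=E[\{A-\bar\pi(X)\}\rho_{\bar\beta}\,d^\T D\exp(\mathrm i\omega_1^\T X)].
\]
For binary $A$ and integrable $V$, $E[\{A-\bar\pi(X)\}V|X]=0$ holds exactly when $E(V|A,X)$ is a function of $X$. Also, $\rho_{\bar\beta}$ is obtained from $\rho$ by an invertible linear map depending only on $X$. Uniqueness of Fourier transforms thus gives $\ker\Gamma=\cN$. As $\Gamma$ has a finite-dimensional domain, $\dist(d,\cN)\le C\|\Gamma d\|$. So \eqref{eq:unif} also bounds $\dist(\theta,\bar\theta+\cN)/s$.

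\paragraph{Sharpness.} By passing to subsequences we may fix a sample path on which the left side of \eqref{eq:unif} tends to zero uniformly, and on which the empirical law of $(O,D,\bar\pi(X))$ and its fourth moments converge to their population values. Take any accepted $\theta_n$ with their imputations. By the first inequality in \eqref{eq:accept}, the laws of $(O,D,\bar\pi(X),e)$ under $\widetilde E_n$ are tight. Along a further subsequence they converge weakly, and $(1/s_n,\theta_n/s_n)\to(u,d)$. Under the limit law $O\sim P$, and we put $z=u(Y-e)-d^\T D$.

The first and third blocks of $\bar\Psi$ have bounded second moments, so their means converge for each $\omega$. By Fatou's lemma the limits vanish for almost every $\omega$, and by continuity for every $\omega$. Fourier uniqueness shows that $z$ is balanced and that $E(e|A,M,X,z)=0$. If $u>0$, then $\theta_n\to\theta=d/u$ and $Z=z/u$ satisfies \eqref{eq:scalar}, so $\theta\in\Theta$. If $u=0$, then $|d|=1$ and $z=-d^\T D$, so $\cD\neq\{0\}$. These three arguments prove the following.

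\begin{theorem}\label{thm:cs}
Suppose that $P\in\mathcal P(C)$ and that Assumption (B4) holds.
\begin{itemize}
\item[(a)] Along any sequence $P_n\in\mathcal P(C)$ for which the first step has asymptotic coverage at least $1-\alpha_1$, and for any $\theta_n\in\Theta(P_n)$,
\[
\liminf_n\Pr\{(\bar\beta(P_n),\theta_n)\in\widehat{\mathcal C}\}\ge1-\alpha_1-\alpha_2 .
\]
\item[(b)] $\sup_{\theta\in\widehat\Theta}\dist(\theta,\bar\theta+\cN)/(1+|\theta|)=O_p(n^{-1/2}+r_n)$. In particular, if $\cN=\{0\}$ then $\sup_{\theta\in\widehat\Theta}|\theta-\bar\theta|=O_p(n^{-1/2}+r_n)$.
\item[(c)] For every bounded set $\mathcal K$, $\sup_{\theta\in\widehat\Theta\cap\mathcal K}\dist(\theta,\Theta)\to0$ in probability. If $\cD=\{0\}$, this also holds with $\mathcal K=\mathbb R^p$.
\end{itemize}
\end{theorem}

\paragraph{A lower bound.} It remains to show that no procedure attains the root-$n$ rate along $\cN$. Assume (B1) and (B2), and let $d\in\cN$ satisfy $\ell^\T d=1$. The construction of $\kappa$ and the bounds \eqref{eq:atoms} and \eqref{eq:noise}--\eqref{eq:far} did not require $d\in\cT$. Keep $t$ and $L$ fixed as in Section~\ref{sec:point}, and let $\nu_1$ be the restriction of $\nu$ to $|h|>B+\eta$. By \eqref{eq:far} and Markov's inequality, $\int(1+|h|)\,d\nu_1=O(|\varepsilon|^{q-1})$ uniformly.

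On $\{T=0\}$, by \eqref{eq:atoms}, the atoms at $\pm(B+\eta)$ have mass bounded away from zero and lie on opposite sides of $\mu$, at distance at least $\eta/2$. For small $|\varepsilon|$ we can therefore add to $\nu_1$ a mass $O(|\varepsilon|^{q-1})$ taken from one atom, so that the resulting measure $\kappa_1$ satisfies $\int(h-\mu)\,d\kappa_1=0$. Write $\kappa=\kappa_1+(1-r)\kappa_0$, where $r=\kappa_1(\mathbb R)=O(|\varepsilon|^{q-1})$. The probability measure $\kappa_0$ has mean $\mu$ and is supported on $[-B-\eta,B+\eta]$. By \eqref{eq:near} it satisfies $\int|h-\mu|\,d\kappa_0\le c_0\eta/3$. By \eqref{eq:noise} and its reflection, it is below the law of $W_\theta$ given $\cG$ in convex order. On $\{T=1\}$ put $r=0$ and $\kappa_0=\kappa$.

Generate a new outcome given $\cG$ as follows. With probability $1-r$, draw $(Z,W)$ from a martingale coupling of $\kappa_0$ and the law of $W_\theta$. With probability $r$, draw $Z$ from $\kappa_1/r$ and put $W=Z$. Add back to $Z$ and $W$ the function $m(X)-\varepsilon E(d^\T D|X)$ removed in Section~\ref{sec:point}, and set $Y=\theta^\T D+W$. Call the resulting observed law $P_\varepsilon$.

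The variable $Z$ is balanced and $E(W|\cG,Z)=Z$, so $\bar\theta+\varepsilon d\in\Theta(P_\varepsilon)$. The law of $(A,M,X)$ is unchanged, and the total variation distance between $P_\varepsilon$ and $P$ is $O(|\varepsilon|^{q-1})$. Moreover $\int|h|^5\,d\nu\le CL\sum_aE_a(\xi^6)$, and $m(X)$ has a finite fifth moment because $H$ does. So all $P_\varepsilon$ lie in one class $\mathcal P(C')$. If $n|\varepsilon_n|^{q-1}\to0$, the total variation distance between the laws of the sample under $P$ and $P_{\varepsilon_n}$ tends to zero. An interval with level $1-\alpha$ under both must then, under $P$, contain both $\ell^\T\bar\theta$ and $\ell^\T\bar\theta+\varepsilon_n$ with asymptotic probability at least $1-2\alpha$. This proves the following.

\begin{theorem}\label{thm:lower}
Suppose that $P\in\mathcal P(C)$, that (B1) and (B2) hold, and that $\ell\not\perp\cN$. Let $I_n$ be intervals satisfying $\liminf_n\Pr_{P_n}(\ell^\T\theta_n\in I_n)\ge1-\alpha$ whenever $\theta_n\in\Theta(P_n)$, $\theta_n\to\bar\theta$, and the $P_n$ lie in some $\mathcal P(C')$ and share the law of $(A,M,X)$ with $P$. Then for every positive sequence $\varepsilon_n=o(n^{-1/(q-1)})$,
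\[
\liminf_n\Pr\nolimits_P\{\operatorname{length}(I_n)\ge\varepsilon_n\}\ge1-2\alpha .
\]
\end{theorem}

To combine the two theorems, assume (B1), (B2) and a parametric first step, and confine $\theta$ to a bounded set with $\bar\theta$ in its interior. For $\alpha<1/2$, uniformly valid intervals of length $O_p(n^{-1/2})$ for $\ell^\T\bar\theta$ then exist if and only if $\ell\perp\cN$. The confinement is unnecessary when $\cD=\{0\}$. For the natural effects in the linear case, the condition is that $\bar\beta^\T d_2=0$ for all $d\in\cN$.

\section{Examples}\label{sec:ex}

\paragraph{Identification without heteroscedasticity.} Consider the linear case with one mediator and no covariates. Let $A$ be Bernoulli$(1/2)$, let $U$ be uniform on $[-1,1]$, and let
\[
M=A+U+\epsilon_A,\qquad Y=A+M+U+\epsilon_Y .
\]
Here $A,U,\epsilon_0,\epsilon_1,\epsilon_Y$ are independent, $\epsilon_0$ and $\epsilon_Y$ are standard normal, and $\epsilon_1$ is centred with one of the laws in Table~\ref{tab:1}. Assumptions (B1)--(B3) hold with $\gamma=2$ and every $q$.

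In the first row $\cN=\{0\}$. The other three rows have identical first and second moments, with $\cN=\{d:d_1=-d_2\}$, so the moment equations allow any value of the indirect effect. In the second row $\cT=\{d:d_2=0\}$, and Theorem~\ref{thm:point} gives point identification. In the third row $\cT=\mathbb R^2$. In both rows $\cD=\{0\}$, because the law of $R$ differs between exposure levels. In the fourth row, taking $Z=U-c(U+\epsilon_A)$ in \eqref{eq:scalar} shows that $(1-c,1+c)\in\Theta$ for every $c$.

\begin{table}[ht]
\centering
\caption{Identification of the indirect effect under four laws for the mediator error among the exposed.}\label{tab:1}
\begin{tabular}{llll}
\toprule
Law of $\epsilon_1$ & Condition \eqref{eq:rank} & Identified set & Length of interval\\
\midrule
Normal, variance 2 & holds & a point & $O_p(n^{-1/2})$\\
Laplace, variance 1 & fails & a point & $o_p(1)$, at no polynomial rate\\
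Uniform, variance 1 & fails & compact, with interior & $O_p(1)$\\
Normal, variance 1 & fails & the real line & not $O_p(1)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Heterogeneity of low rank.} In the linear case, let $A$ be binary and $M=A\zeta+G(X,U)+\epsilon$, where $\zeta$, the centred error $\epsilon$ and $(A,X,U)$ are independent. Then $\bar\beta=E(\zeta)$, and \eqref{eq:rank} requires $\Var(\zeta)$ to have rank $K$. Suppose only that some subjects do not respond to the exposure, so that $\Pr(\zeta=0)>0$. If $\Var(\zeta)d_2=0$, then $d_2^\T\zeta$ is almost surely constant, hence zero, and so $\bar\beta^\T d_2=0$. By \eqref{eq:moment} and \eqref{eq:Nlinear}, both natural effects are identified whatever the rank and the number of mediators, and they satisfy the condition for root-$n$ inference.

\paragraph{Exposure-mediator interaction.} Let $A$ be binary with no covariates, and let $\theta^\T D=\theta_1A+(\theta_2+A\theta_3)^\T M$. The moment equations now leave $K$ parameters free even under full heteroscedasticity. Suppose that $V_a=\Var(M|A=a)$ and $V_1-V_0$ are positive definite. Let $b_a$ and $\sigma_a^2>0$ be the slope and residual variance in the linear regression of $Y$ on $M$ given $A=a$.

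For $\theta\in\Theta$, the vector $v=V_a(b_a-\theta_2-a\theta_3)=\Cov(M,Z|A=a)$ is the same at both exposure levels. Projecting $Z$ on $M$ given $A=0$, and using \eqref{eq:scalar} given $A=1$, we find
\begin{equation}\label{eq:ellipse}
v^\T V_0^{-1}v\le\Var(Z)\le\Var(W_\theta|A=1)=v^\T V_1^{-1}v+\sigma_1^2 .
\end{equation}
The indirect effect corresponding to $\theta$ is $\bar\beta^\T(\theta_2+\theta_3)=\bar\beta^\T(b_1-V_1^{-1}v)$. Optimizing over the ellipsoid \eqref{eq:ellipse}, and using $V_1^{-1}(V_0^{-1}-V_1^{-1})^{-1}V_1^{-1}=(V_1-V_0)^{-1}-V_1^{-1}$, gives
\begin{equation}\label{eq:interaction}
|NIE(1,0)-\bar\beta^\T b_1|\le\sigma_1\left[\bar\beta^\T\{(V_1-V_0)^{-1}-V_1^{-1}\}\bar\beta\right]^{1/2}.
\end{equation}

This bound involves no sensitivity parameter, and it is sharp when $(M,Y)$ is normal given $A$. To see this, take any $v$ with $r=v^\T(V_0^{-1}-V_1^{-1})v/\sigma_1^2\le1$. Solve for $\theta_2$ and $\theta_3$, and choose $\theta_1$ so that $E(W_\theta|A)$ is constant. Let $\epsilon=Y-E(Y|A,M)$, let $\epsilon'$ be an independent standard normal variable, and put
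\[
Z=E(W_\theta|A,M)+A\left[r\epsilon+\{r(1-r)\}^{1/2}\sigma_1\epsilon'\right].
\]
Given $A=1$, the bracket has variance $r\sigma_1^2$ and covariance $r\sigma_1^2$ with $\epsilon$, so $E(W_\theta|A,M,Z)=Z$. Given $A$, the pair $(R,Z)$ is normal, and the mean of $Z$, its variance and its covariance with $R$ are the same at both levels. Hence $Z$ is balanced and $\theta\in\Theta$.

\section{Discussions}\label{sec:disc}

The rank condition \eqref{eq:rank} delivers root-$n$ inference, point identification and finite bounds all at once. Our results show that these three properties have different exact conditions, governed respectively by $\cN$, $\cN\cap\cT$ and $\cD$. Given the tail index $\gamma$, each of these sets is determined by the distribution of the exposure, mediators and covariates.

The necessity statements in Theorems~\ref{thm:point} and~\ref{thm:lower} use the overlap condition (B2). Some such condition is needed, since a noiseless outcome $Y=\bar\theta^\T D$ gives $\Theta=\bar\theta+\cD$ by \eqref{eq:scalar}. When $H$ has unbounded range within strata, or the mediators are heavy-tailed at every exposure level, Theorems~\ref{thm:set}, \ref{thm:bounded} and~\ref{thm:cs} still apply under their moment conditions, but we have no explicit description of $\operatorname{span}(\Theta-\bar\theta)$. The confidence set is conservative and we have not studied it numerically. Its efficient calibration and its extension to continuous exposures are left for future work.

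\end{document}
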